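\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\la}{\lambda}
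\DeclareMathOperator{\re}{re}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\diag}{diag}

\title{Majorization and a Parlett--Kahan theorem\\ for invariant subspaces of self-adjoint matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Newton's method for $k$-dimensional invariant subspaces of a self-adjoint matrix is a block form of the Rayleigh quotient iteration. We study it without damping and from an arbitrary initial subspace. No step increases any singular value of the residual, and the list of Ritz values on the subspace and its complement is non-decreasing for majorization. It follows that the Ritz values always converge. Moreover, the sums of consecutive iterates contain subspaces of dimension at least $k$ with square summable residuals. For matrices with simple eigenvalues we extend the alternative of Parlett and Kahan to every $k$. Either the iterates converge cubically to an invariant subspace, or they approach cycles of period two that split a fixed invariant subspace into halves with equal Ritz values. The nondegenerate cycles are approached only from a null set. We also obtain a sharp region of convergence that depends only on the external spectral gap.
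\end{abstract}

\section{Introduction}

Newton's method is a standard way of refining an approximate invariant subspace \cite{ASVM,Cha,Dem,EAS,HHT,LE}. Let $A$ be a $d\times d$ self-adjoint matrix and let $(Y,Y_\perp)$ be unitary, where $Y$ has $k$ columns and range $\cY$. Write $\rho(Y)=Y^*AY$ for the Rayleigh quotient, whose eigenvalues are the Ritz values, and $R_Y=AY-Y\rho(Y)$ for the residual. One step solves a Sylvester equation and corrects the subspace:
\begin{equation}\label{newton}
K\rho(Y)-\rho(Y_\perp)K=Y_\perp^*R_Y\,,\qquad \cY_+=\text{range of } Y+Y_\perp K\,.
\end{equation}
This is the Newton--Grassmann iteration, and the Sylvester equation is the block correction equation of the Jacobi--Davidson method (see \cite[Section 6]{AV}). The iteration converges cubically near an isolated invariant subspace. We ask what it does from an arbitrary initial subspace.

For $k=1$, \eqref{newton} is the Rayleigh quotient iteration, and the answer is a classical theorem of Parlett and Kahan \cite{PK}, \cite[Sections 4.8--4.9]{Par}. The residual norms never increase and the Rayleigh quotients always converge. Either the vectors converge cubically to an eigenvector, or in the limit they alternate between the bisectors of two eigenvectors, and this second regime is unstable. Batterson and Smillie \cite{BS} showed that it occurs only for a null set of initial vectors.

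To our knowledge, no such theorem is available for $1<k<d-1$. The convergence results for \eqref{newton} in the works cited above are local, as are those for the related block iteration of \cite{AMSV}. Absil, Sepulchre, Van Dooren and Mahony \cite{ASVM} compared the global behavior of several cubically convergent block iterations and proposed heuristics to improve it. Gradient methods do have large proven regions of convergence \cite{AlV}, but they converge linearly and only to extremal subspaces. One obstacle for \eqref{newton} is that it also converges to interior subspaces, so the trace of $\rho(Y)$ is not monotone.

Majorization is a natural tool for comparing Ritz values on two subspaces \cite{KA,ZK}. Our starting point is the mixed type bound of Massey, Stojanoff and Z\'arate \cite{MSZ}, conjectured in \cite{ZK}:
\begin{equation}\label{mixed}
|\la(\rho(X))-\la(\rho(Y))|\prec_w\big[s(P_{\cX+\cY}R_X)+s(P_{\cX+\cY}R_Y)\big]\tan\Theta(\cX,\cY)\,.
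\end{equation}
Those authors name the analysis of iterative Rayleigh--Ritz algorithms as an intended application. However, \eqref{mixed} degenerates when a principal angle approaches $\pi/2$, which is precisely what happens when Newton's method fails to converge.

In this work we show that consecutive Newton iterates satisfy two majorization relations that need no hypothesis on angles or gaps:
\begin{gather}
s(R_{Y_+})\prec_w s(P_{\cY+\cY_+}R_Y)\,\sin^2\Theta(\cY,\cY_+)\,,\label{res}\\
\big(\la(\rho(Y)),\la(\rho(Y_\perp))\big)\prec\big(\la(\rho(Y_+)),\la(\rho(Y_{+,\perp}))\big)\prec\la(A)\,.\label{ritz}
\end{gather}
Both come from one observation: $\cY_+$ is invariant under the block lower triangular part of $A$. This observation also defines a step when the Sylvester equation is singular. We deduce that, for every $A$, every $k$ and every initial subspace, the Ritz values converge. Moreover, two consecutive iterates always yield at least $k$ Ritz pairs whose residuals tend to zero. When $A$ has simple eigenvalues we obtain a block form of the Parlett--Kahan alternative, and we show that its nondegenerate exceptional cycles are approached only from a null set. We do not prove this for degenerate cycles, so convergence from almost every initial subspace remains open for $1<k<d-1$.

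Section \ref{sec prelim} fixes the notation, and Section \ref{sec main} contains the main results. In Section \ref{sec step} we prove \eqref{res} and \eqref{ritz}. In Section \ref{sec global} we derive the global convergence theorems and a sharp region of convergence. Section \ref{sec except} treats the exceptional regime. The Appendix (Section \ref{sec app}) lists the classical inequalities that we use and proves two technical propositions.

\section{Preliminaries}\label{sec prelim}

\noindent\textbf{Notation and terminology.} We write $\cH(d)$ for the self-adjoint complex $d\times d$ matrices, $\re(C)=(C+C^*)/2$ and $[C,D]=CD-DC$. The vectors $\la(C)$ and $s(C)$ list eigenvalues and singular values in non-increasing order, with multiplicities. The spectral and Frobenius norms are $\|\cdot\|_{sp}$ and $\|\cdot\|_2$. Products, functions and inequalities of vectors are entrywise.

The orthogonal projection onto $\cY$ is $P_\cY$, and $P^\perp=I-P$. Direct sums are orthogonal. A \emph{system of projections} is an ordered family $\cP=(P_1,\dots,P_r)$ of orthogonal projections with sum $I$. Its \emph{pinching} is $C_\cP(A)=\sum_iP_iAP_i$. The Grassmannian $\Gr(k,d)$ of $k$-dimensional subspaces of $\C^d$ carries the topology of the projections and its unitarily invariant measure.

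\begin{definition}
For $x,y\in\R^d$ we write $x\prec_w y$ if, for each $j$, the sum of the $j$ largest entries of $x$ does not exceed the corresponding sum for $y$. If the total sums are also equal we write $x\prec y$.
\end{definition}

\begin{remark}
By Ky Fan's dominance theorem, $s(C)\prec_w s(D)$ holds exactly when $\|C\|\le\|D\|$ for all unitarily invariant norms \cite{Bha}.
\end{remark}

\noindent\textbf{Principal angles.} For $\cX,\cY\in\Gr(k,d)$, the vector $\Theta(\cX,\cY)\in[0,\pi/2]^k$ lists the principal angles in non-increasing order. Thus
\[
s(P_\cX^\perp P_\cY)=s(P_\cY^\perp P_\cX)=(\sin\Theta(\cX,\cY),0_{d-k}),\qquad \|P_\cX-P_\cY\|_{sp}=\sin\Theta_1(\cX,\cY).
\]
If $\cX$ is the range of $Y+Y_\perp K$, we call it the \emph{graph} of $K$ over $\cY$. In that case $\tan\Theta(\cX,\cY)=s(K)$.

\section{Main results}\label{sec main}

We first study one step, then a whole sequence of steps, and finally the sequences that do not converge. All results hold, with the same proofs, for real symmetric matrices and real subspaces.

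\begin{setting}\label{setting}
We fix $A\in\cH(d)$ and $1\le k<d$. For $\cY\in\Gr(k,d)$ with projection $P$, the columns of $Y$ and $Y_\perp$ are orthonormal bases of $\cY$ and $\cY^\perp$. We set
\[
D_\cY=PAP+P^\perp AP^\perp,\qquad E_\cY=P^\perp AP=R_YY^*,\qquad L_\cY=D_\cY+E_\cY=A-E_\cY^*\,.
\]
In the basis $(Y,Y_\perp)$, with $M=\rho(Y)$, $N=\rho(Y_\perp)$ and $B=Y_\perp^*R_Y$, we have
\[
A=\begin{pmatrix}M&B^*\\B&N\end{pmatrix},\qquad
D_\cY=\begin{pmatrix}M&0\\0&N\end{pmatrix},\qquad
L_\cY=\begin{pmatrix}M&0\\B&N\end{pmatrix}.
\]
The matrices $R_Y$, $E_\cY$ and $B$ have the same nonzero singular values, and $[A,P]=E_\cY-E_\cY^*$.
\end{setting}

\begin{definition}\label{successor}
A subspace $\cY_+\in\Gr(k,d)$ is a \emph{Newton successor} of $\cY$ if it is $L_\cY$-invariant and the restriction of $L_\cY$ to $\cY_+$ has the same characteristic polynomial as $\rho(Y)$. A \emph{Newton sequence} is a sequence $(\cY_n)_{n\ge0}$ in which each term is a Newton successor of the preceding one. The step from $\cY$ is \emph{nonsingular} if $\rho(Y)$ and $\rho(Y_\perp)$ have no common eigenvalue.
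\end{definition}

\begin{remark}\label{rem def}
Successors always exist, because a Schur form of $L_\cY$ can display the eigenvalues in any order. If the step is nonsingular, the only successor is the spectral subspace of $L_\cY$ for the eigenvalues of $M$. It is the subspace in \eqref{newton}, since $KM-NK=B$ says that $L_\cY(Y+Y_\perp K)=(Y+Y_\perp K)M$. So Definition \ref{successor} agrees with Newton's method whenever the latter is defined. Since $L_{\cY^\perp}=L_\cY^*$, the subspace $\cY_+^\perp$ is always a Newton successor of $\cY^\perp$.
\end{remark}

\subsection{Majorization bounds for one Newton step}\label{sec step}

We begin with an inequality for triangular truncations with any number of blocks.

\begin{theorem}\label{thm pinch}
Let $A\in\cH(d)$, let $\cP=(P_i)$ and $\cQ=(Q_i)$ be systems of projections, and let $L=\sum_{i\ge j}P_iAP_j$. If $Q_iLQ_j=0$ whenever $i>j$, then
\[
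\la(C_\cP(A))\prec\la(C_\cQ(A))\,.
\]
\end{theorem}

\begin{proof}
Put $D=C_\cP(A)$, so that $L+L^*=A+D$. The matrix $L$ is block lower triangular for $\cP$ and block upper triangular for $\cQ$. Hence $D$, $L$ and $C_\cQ(L)$ have the same eigenvalues. Items 2, 3 and 4 of Theorem \ref{classical} give, in this order,
\[
2\la(D)\prec\la\big(C_\cQ(A)+C_\cQ(D)\big)\prec\la(C_\cQ(A))+\la(C_\cQ(D))\prec\la(C_\cQ(A))+\la(D)\,.
\]
All these vectors are non-increasing, so we may subtract the partial sums of $\la(D)$ from both ends.
\end{proof}

For rank one projections the theorem says the following. If a unitary $U$ brings the lower triangle of $A$, diagonal included, to upper triangular form, then the diagonal of $U^*AU$ majorizes that of $A$. For two blocks it gives the first item of the next result.

\begin{theorem}\label{thm step}
Let $\cY_+$ be a Newton successor of $\cY$, let $Q=P_{\cY_+}$ and let $\Theta=\Theta(\cY,\cY_+)$. Then
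\begin{enumerate}
\item $\la(D_\cY)\prec\la(D_{\cY_+})\prec\la(A)$;
\item $E_{\cY_+}=Q^\perp E_\cY^*\,Q$;
\item $s(R_{Y_+})\le\sin^2(\Theta_1)\,s(R_Y)$ and $s(R_{Y_+})\prec_w s(P_{\cY+\cY_+}R_Y)\sin^2\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P=P_\cY$. The invariance of $\cY_+$ means that $Q^\perp L_\cY Q=0$. Theorem \ref{thm pinch}, with $\cP=(P,P^\perp)$ and $\cQ=(Q,Q^\perp)$, gives the first relation in item 1. The second is the pinching inequality. Item 2 follows from $A=L_\cY+E_\cY^*$.

Finally, $E_\cY^*=PE_\cY^*P^\perp$, and the range of $P^\perp Q$ lies in $\cY+\cY_+$. Therefore
\[
E_{\cY_+}=(Q^\perp P)\,(P_{\cY+\cY_+}E_\cY)^*\,(P^\perp Q)\,,
\]
and item 3 follows from item 1 of Theorem \ref{classical}.
\end{proof}

In particular, the cubic estimate holds far from any invariant subspace, and it does not involve the norm of $A$.

\begin{corollary}\label{cor cubic}
If the spectra of $\rho(Y)$ and $\rho(Y_\perp)$ are at distance $\delta>0$, then
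\[
\|R_{Y_+}\|_2\le\frac{\|R_Y\|_2^3}{\delta^2+\|R_Y\|_2^2}
\qquad\text{and}\qquad
s(R_{Y_+})\prec_w\frac{\pi^2}{4\delta^2}\,s(R_Y)^3 .
\]
\end{corollary}

\begin{proof}
We have $\tan\Theta=s(K)$ with $KM-NK=B$. By Theorem \ref{sylvester}, $\tan\Theta_1\le\|R_Y\|_2/\delta$ and $\tan\Theta\prec_w\frac{\pi}{2\delta}s(R_Y)$. Combine these with item 3 of Theorem \ref{thm step} and item 5 of Theorem \ref{classical}.
\end{proof}

\begin{example}
Let $A=\left(\begin{smallmatrix}\delta&r\\r&0\end{smallmatrix}\right)$ with $\delta,r>0$, and let $\cY=\C e_1$. Then $\tan\Theta=r/\delta$ and $\|R_{Y_+}\|_2=r^3/(\delta^2+r^2)$. So equality holds in item 3 of Theorem \ref{thm step} and in the first bound of Corollary \ref{cor cubic}.
\end{example}

The next estimate replaces \eqref{mixed} at large angles. It shows that a step which barely reduces the residual is severely constrained.

\begin{proposition}\label{prop drop}
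Let $\cY_+$ be a Newton successor of $\cY$, and put $\Delta=\|R_Y\|_2^2-\|R_{Y_+}\|_2^2$. Then
\[
\|E_\cY-E_{\cY_+}^*\|_2^2=\Delta,\qquad
\|[A,P_\cY+P_{\cY_+}]\|_2^2\le4\Delta,\qquad
\|\la(\rho(Y_+))-\la(\rho(Y))\|_2^2\le2\Delta .
\]
\end{proposition}

\begin{proof}
Let $Q=P_{\cY_+}$ and $G=E_\cY-E_{\cY_+}^*=E_\cY-QE_\cY Q^\perp$. The map $C\mapsto QCQ^\perp$ is an orthogonal projection for the Frobenius inner product, so $\|G\|_2^2=\Delta$. The second estimate follows from $[A,P_\cY+Q]=G-G^*$.

For the third we use an argument of Kahan \cite{Kah}. Choose the basis $Y_+$ so that $Z=Y_+^*L_\cY Y_+$ is upper triangular. Its diagonal part $\Lambda$ is real and has the eigenvalues of $\rho(Y)$. We have
\[
\rho(Y_+)-Z=Y_+^*E_\cY^*Y_+=Y_+^*G^*Y_+\,.
\]
The self-adjoint matrix $\rho(Y_+)-\Lambda$ agrees with this matrix on and below the diagonal. Hence $\|\rho(Y_+)-\Lambda\|_2^2\le2\Delta$, and item 3 of Theorem \ref{classical} applies.
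\end{proof}

\subsection{Applications: global convergence}\label{sec global}

For a Newton sequence we abbreviate $P_n=P_{\cY_n}$, $R_n=R_{Y_n}$ and $\Delta_n=\|R_n\|_2^2-\|R_{n+1}\|_2^2$. The numbers $\Delta_n$ are non-negative and
\begin{equation}\label{telescope}
\sum_{n\ge0}\Delta_n\le\|R_0\|_2^2\,.
\end{equation}
We say that $\cY_n\to\cX$ \emph{cubically} if $P_n\to P_\cX$ and $\|P_{n+1}-P_\cX\|_2=O(\|P_n-P_\cX\|_2^3)$. We will use twice that a bounded sequence converges if it has finitely many limit points and its increments tend to zero.

\begin{theorem}\label{thm global}
Let $A\in\cH(d)$ be arbitrary and let $(\cY_n)$ be any Newton sequence. Then
\begin{enumerate}
\item the limits $\mu=\lim_n\la(\rho(Y_n))$ and $\nu=\lim_n\la(\rho(Y_{n,\perp}))$ exist;
\item $\sum_n\|[A,P_n+P_{n+1}]\|_2^2\le4\|R_0\|_2^2$;
\item if $\mu$ and $\nu$ have no common entry, then $\cY_n$ converges cubically to an $A$-invariant subspace, on which the eigenvalues of $A$ are given by $\mu$.
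\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm step}, every partial sum of $\la(D_{\cY_n})$ is non-decreasing in $n$ and bounded. So $\la(D_{\cY_n})$ converges. Each limit point of $\la(\rho(Y_n))$ is a sublist of this limit, so there are finitely many of them. The increments of $\la(\rho(Y_n))$ tend to zero by Proposition \ref{prop drop} and \eqref{telescope}. Hence $\mu$ exists, and $\nu$ is the complementary sublist. Item 2 also follows from Proposition \ref{prop drop} and \eqref{telescope}.

For item 3, let $2\delta>0$ be the distance between the entries of $\mu$ and those of $\nu$. For large $n$, the spectra of $\rho(Y_n)$ and $\rho(Y_{n,\perp})$ are at distance at least $\delta$. Corollary \ref{cor cubic} then gives
\[
\|R_{n+1}\|_2\le\frac{\|R_0\|_2^2}{\delta^2+\|R_0\|_2^2}\,\|R_n\|_2
\qquad\text{and}\qquad
\|R_{n+1}\|_2\le\frac{\|R_n\|_2^3}{\delta^2}\,.
\]
Thus $\|P_{n+1}-P_n\|_{sp}\le\|R_n\|_2/\delta$ is summable, and $\cY_n$ converges to a subspace $\cX$ with zero residual.

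It remains to compare $\|R_n\|_2$ with $\|P_n-P_\cX\|_2=\sqrt2\,\|X_\perp^*Y_n\|_2$. On one hand, $\sqrt2\,\|R_n\|_2=\|[A,P_n-P_\cX]\|_2\le2\|A\|_{sp}\|P_n-P_\cX\|_2$. On the other hand,
\[
X_\perp^*R_n=\rho(X_\perp)\,X_\perp^*Y_n-X_\perp^*Y_n\,\rho(Y_n),
\]
so Theorem \ref{sylvester} gives $\delta\|X_\perp^*Y_n\|_2\le\|R_n\|_2$ for large $n$. Hence the convergence is cubic.
\end{proof}

Even when the residuals $R_n$ do not tend to zero, the method computes eigenpairs. They are found in the sum of two consecutive iterates.

\begin{corollary}\label{cor RR}
Let $A\in\cH(d)$ be arbitrary and let $(\cY_n)$ be any Newton sequence. There are spectral subspaces $\cW_n\subset\cY_n+\cY_{n+1}$ of $P_n+P_{n+1}$ with $\dim\cW_n\ge k$ and
\[
\sum_{n\ge0}\|R_{W_n}\|_2^2\le2(k+1)^2\,\|R_0\|_2^2\,.
\]
\end{corollary}

\begin{proof}
The matrix $S=P_n+P_{n+1}$ satisfies $S\ge P_n$ and has rank at most $2k$. So it has at least $k$ eigenvalues in $[1,2]$ and at most $k$ in $(0,1)$. Choose an interval $(a,b)\subset(0,1)$ of length at least $1/(k+1)$ that contains no eigenvalue of $S$. Let $\cW=\cW_n$ be the spectral subspace for $[b,2]$, and put $C=W_\perp^*AW$. Then
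\[
W_\perp^*[A,S]W=C\,(W^*SW)-(W_\perp^*SW_\perp)\,C .
\]
Since $[A,S]$ is skew-adjoint, this block has squared Frobenius norm at most $\frac12\|[A,S]\|_2^2\le2\Delta_n$. By Theorem \ref{sylvester}, $\|R_W\|_2^2=\|C\|_2^2\le2(k+1)^2\Delta_n$. Now use \eqref{telescope}.
\end{proof}

We next identify the objects that replace the bisectors of Parlett and Kahan.

\begin{definition}\label{def cycle}
A \emph{cycle} is a pair $(\cX\oplus\cU,\ \cX\oplus\cV)$ of $k$-dimensional subspaces such that
\begin{enumerate}
\item $\cX$, $\cU$, $\cV$ are mutually orthogonal and $\dim\cU=\dim\cV\ge1$;
\item $\cX$ and $\cZ=\cU\oplus\cV$ are $A$-invariant;
\item $A$ has the same Ritz values on $\cU$ as on $\cV$.
\end{enumerate}
\end{definition}

Each member of a cycle is a Newton successor of the other. Indeed, $L_{\cX\oplus\cU}$ acts as $A$ on $\cX$ and as the compression of $A$ on $\cV$.

\begin{theorem}\label{thm PK}
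Let $A\in\cH(d)$ have simple eigenvalues and let $(\cY_n)$ be any Newton sequence. There are an integer $m\ge0$ and mutually orthogonal $A$-invariant subspaces $\cX$ and $\cZ$, of dimensions $k-m$ and $2m$, such that
\[
P_n+P_{n+1}\longrightarrow2P_\cX+P_\cZ\,.
\]
Moreover, one of the following holds.
\begin{enumerate}
\item $m=0$, and $\cY_n\to\cX$ cubically.
\item $m\ge1$, and every limit point of $(\cY_n,\cY_{n+1})$ is a cycle $(\cX\oplus\cU,\cX\oplus\cV)$ with $\cU\oplus\cV=\cZ$. In this case $\|R_n\|_2$ has a positive limit.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Limit pairs.} Let $(\cY,\cY')$ be a limit point of $(\cY_n,\cY_{n+1})$, with projections $P$ and $Q$. By Theorem \ref{thm global}, both subspaces have Ritz values $\mu$. By Proposition \ref{prop drop} and \eqref{telescope}, $E_\cY=E_{\cY'}^*$. Hence
\[
\Omega:=[A,P]=E_\cY-E_\cY^*=-[A,Q]\,.
\]
Thus $A$ commutes with $P+Q$, and $\cZ=\ker(P+Q-I)$ is $A$-invariant. Put $\cU=\cY\cap\cY'^\perp$ and $\cV=\cY^\perp\cap\cY'$. If $x\in\cZ$, then $Px=Q^\perp x\in\cU$ and $Qx=P^\perp x\in\cV$. Therefore $\cZ=\cU\oplus\cV$.

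The identity $P^\perp AP=QAQ^\perp$ shows that $E_\cY$ has range in $\cV$ and that $E_\cY^*$ has range in $\cU$. So the skew-adjoint matrix $\Omega$ has range in $\cZ$, and it vanishes on $\cZ^\perp$.

Suppose that $Ax=\la x$ and $\Omega x=0$. Then $APx=\la Px$ and $AQx=\la Qx$. Since $\la$ is simple,
\begin{equation}\label{zero one}
Px,\ Qx\in\{0,x\}\,.
\end{equation}
This applies to each eigenvector $x\in\cZ^\perp$. For such a vector $(P+Q)x\ne x$, so $Px=Qx$. Let $\cX$ be the span of those with $Px=x$. Since $\cZ^\perp$ is spanned by eigenvectors,
\begin{equation}\label{limit form}
\cY=\cX\oplus\cU,\qquad\cY'=\cX\oplus\cV,\qquad P+Q=2P_\cX+P_\cZ\,.
\end{equation}
The subspace $\cX$ is invariant, and $\cY$ and $\cY'$ have the same Ritz values. Hence so do $\cU$ and $\cV$.

\emph{Limit triples.} Let $(P,Q,P'')$ be a limit point of $(P_n,P_{n+1},P_{n+2})$. We claim that $P''=P$. The preceding discussion applies to $(P,Q)$ and to $(Q,P'')$, and $[A,P'']=\Omega$. Let $\cZ_0$ be the span of the eigenvectors $x$ of $A$ with $\Omega x\ne0$. It lies in both $\ker(P+Q-I)$ and $\ker(Q+P''-I)$, so $P=P''$ on $\cZ_0$. By \eqref{zero one}, $\cZ_0^\perp$ reduces $P$ and $P''$. Their ranges are therefore $\cT\oplus\cS$ and $\cT\oplus\cS''$, where $\cT\subset\cZ_0$ and $\cS,\cS''\subset\cZ_0^\perp$ are spanned by eigenvectors. Both ranges have Ritz values $\mu$, so $A$ has the same eigenvalues on $\cS$ and $\cS''$. By simplicity $\cS=\cS''$, which proves the claim.

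\emph{Conclusion.} By compactness, $P_{n+2}-P_n\to0$. So the increments of $P_n+P_{n+1}$ tend to zero. This sequence has finitely many limit points by \eqref{limit form}, because $A$ has finitely many invariant subspaces. Hence it converges, and $\cX$ and $\cZ$ do not depend on the limit pair.

If $\cZ=\{0\}$, then $\cY_n\to\cX$ and the vectors $\mu,\nu$ have no common entry, so Theorem \ref{thm global} gives item 1. Otherwise every limit pair is a cycle. Its residual is nonzero, since otherwise $\cU$ and $\cV$ would be orthogonal invariant subspaces with the same eigenvalues.
\end{proof}

The monotonicity of the residual also lets us identify the limit. The next result allows multiple or clustered eigenvalues within each of the two groups, and the groups may interlace.

\begin{theorem}\label{thm basin}
Let $\cX\in\Gr(k,d)$ be $A$-invariant, and assume that the spectra $\sigma_1$ of $\rho(X)$ and $\sigma_2$ of $\rho(X_\perp)$ are at distance $\gamma>0$. Suppose that each Ritz value on $\cY_0$ is at distance at most $\gamma/2$ from $\sigma_1$, and that
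\[
\|R_0\|_{sp}<\gamma/2\,.
\]
Then all Newton steps from $\cY_0$ are nonsingular, and $\cY_n\to\cX$ cubically. The conclusion can fail if $\|R_0\|_{sp}=\gamma/2$.
\end{theorem}

\begin{proof}
Let $r=\|R_0\|_{sp}$ and let $J_1,J_2$ be the closed $r$-neighborhoods of $\sigma_1,\sigma_2$. They are disjoint. If $\|R_Y\|_{sp}\le r$, then $\|A-D_\cY\|_{sp}\le r$. By item 3 of Theorem \ref{classical}, $D_\cY$ then has exactly $k$ eigenvalues in $J_1$ and $d-k$ in $J_2$. Call such a subspace \emph{good} if the eigenvalues of $\rho(Y)$ lie in $J_1$. The Ritz values on $\cY_0$ are at distance at least $\gamma/2>r$ from $\sigma_2$, so $\cY_0$ is good.

The step from a good $\cY$ is nonsingular. Let $K$ solve \eqref{newton}, and for $0\le t\le1$ let $\cY(t)$ be the graph of $tK$, with projection $Q_t$. This subspace is invariant under $D_\cY+tE_\cY$. Hence
\[
\|Q_t^\perp AQ_t\|_{sp}\le\|(1-t)E_\cY+E_\cY^*\|_{sp}=\|E_\cY\|_{sp}\le r\,.
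\]
So the Ritz values on $\cY(t)$ stay in $J_1\cup J_2$, and by continuity they stay in $J_1$. Thus $\cY_+=\cY(1)$ is good.

It follows that the entries of $\mu$ lie in $J_1$ and those of $\nu$ lie in $J_2$. By Theorem \ref{thm global}, $\cY_n$ converges cubically to a $k$-dimensional invariant subspace with eigenvalues in $J_1$, which must be $\cX$.

For the last assertion take $A=\diag(1,-1)$ and $\cX=\C e_1$. The subspace $\cY_0=\C(e_1+e_2)$ has Ritz value $0$ and residual norm $1=\gamma/2$, and it alternates with $\C(e_1-e_2)$.
\end{proof}

\subsection{The exceptional regime: instability}\label{sec except}

For $m=1$, the subspaces $\cU$ and $\cV$ of a cycle are spanned by the bisectors of two eigenvectors. The common Ritz value is then the mean of two eigenvalues, as in \cite{PK}. For $m\ge2$ there are cycles that are not built from bisectors.

\begin{example}\label{exa cycle}
Let
\[
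A=\begin{pmatrix}M&B\\B&M\end{pmatrix},\qquad M=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
The spans of $e_1,e_2$ and of $e_3,e_4$ form a cycle with Ritz values $\pm1$. The eigenvalues of $A$ are those of $M\pm B$, namely $2\pm\sqrt2$ and $-2\pm\sqrt2$. Their pairwise means are $0$, $\pm\sqrt2$ and $\pm2$, and none of these is a Ritz value.
\end{example}

Cycles never form an attractor, and neither does any other compact set of non-invariant subspaces.

\begin{proposition}\label{prop attractor}
Let $A\in\cH(d)$ be arbitrary, and let $\Lambda\subset\Gr(k,d)$ be a nonempty compact set that contains no $A$-invariant subspace. Every neighborhood of $\Lambda$ contains a nonempty open set of subspaces whose Newton sequences have no limit point in $\Lambda$.
\end{proposition}

\begin{proof}
The function $f(\cY)=\|R_Y\|_2^2$ does not increase along Newton sequences. So it suffices to show that a minimizer $\cY$ of $f$ on $\Lambda$ is not a local minimizer on $\Gr(k,d)$. The residual of the graph of $K$ over $\cY$ has the same nonzero singular values as
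\[
(I+KK^*)^{-1/2}\,(B+NK-KM-KB^*K)\,(I+K^*K)^{-1/2}.
\]
If $BM\ne NB$, take $K=t(BM-NB)$. Then $f$ changes by $-2t\|BM-NB\|_2^2+O(t^2)$. If $BM=NB$, take $K=tB$. Then each singular value $s$ of $B$ becomes $s\,|1-t^2s^2|/(1+t^2s^2)$, and $B\ne0$. In both cases $f$ decreases for small $t>0$.
\end{proof}

\begin{definition}
A cycle $(\cX\oplus\cU,\cX\oplus\cV)$ is \emph{nondegenerate} if
\begin{enumerate}
\item the common Ritz values $\mu_1,\dots,\mu_m$ on $\cU$ and $\cV$ are distinct;
\item none of them is an eigenvalue of $A$ on $(\cU\oplus\cV)^\perp$;
\item the corresponding unit Ritz vectors $u_i\in\cU$ and $v_i\in\cV$ satisfy $v_i^*Au_i\ne0$ for each $i$.
\end{enumerate}
\end{definition}

The cycle in Example \ref{exa cycle} is nondegenerate. We write $\cN(\cY)$ for the Newton successor of $\cY$ when it is unique, and we put $F=\cN\circ\cN$.

\begin{proposition}\label{prop local}
Let $A$ have simple eigenvalues and let $\cY_*$ be a member of a nondegenerate cycle.
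\begin{enumerate}
\item The map $F$ is defined and smooth near its fixed point $\cY_*$, and its derivative at $\cY_*$ has the eigenvalue $9$.
\item If $\cY_*$ is a limit point of a Newton sequence and $\cO$ is a neighborhood of $\cY_*$, then there is $n$ with $\cY_{n+2j}\in\cO$ for all $j\ge0$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop null}
Let $A$ have simple eigenvalues. Then the step from almost every $\cY\in\Gr(k,d)$ is nonsingular, and the preimage under $\cN$ of a null set is null.
\end{proposition}

Both propositions are proved in Section \ref{sec app}. The covering argument below is the standard one for unstable fixed points; see for instance \cite{Lee}.

\begin{theorem}\label{thm ae}
Let $A\in\cH(d)$ have simple eigenvalues. For almost every $\cY_0\in\Gr(k,d)$, all Newton steps are nonsingular, and either $\cY_n$ converges cubically to an invariant subspace or every limit point of $(\cY_n,\cY_{n+1})$ is a degenerate cycle.
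\end{theorem}

\begin{proof}
Fix a member $\cY_*$ of a nondegenerate cycle and work in a chart centered there. Split the tangent space as $T_u\dotplus T_c$, according to whether the eigenvalues of $dF$ have modulus greater than $1$ or not. By Proposition \ref{prop local}, $T_u\ne\{0\}$. There are $1<b<a$ and norms on the two summands such that $dF$ expands $T_u$ by at least $a$ and has norm at most $b$ on $T_c$. Use the maximum of these norms. Choose a closed ball $\cO$ about $\cY_*$ on which $F-dF$ has Lipschitz constant $\eta<(a-b)/2$.

Suppose that the difference $z=z_u+z_c$ of two distinct points of $\cO$ satisfies $\|z_u\|\ge\|z_c\|$. Then the difference of their images satisfies the same inequality, and $\|z_u\|$ grows by a factor of at least $a-\eta>1$. So the two $F$-orbits cannot both remain in $\cO$. Hence the closed set $\Sigma(\cO)$ of points whose $F$-orbit remains in $\cO$ meets each translate of $T_u$ at most once. By Fubini's theorem it is null.

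The interiors of countably many such balls cover all members of nondegenerate cycles. Let $\Sigma$ be the union of the corresponding sets $\Sigma(\cO)$. By Proposition \ref{prop null}, for almost every $\cY_0$ all steps are nonsingular and no $\cY_n$ lies in $\Sigma$. By item 2 of Proposition \ref{prop local}, no member of a nondegenerate cycle is a limit point of such a sequence. Theorem \ref{thm PK} completes the proof.
\end{proof}

\begin{remark}[Comparison with the vector case]
Suppose in addition that no eigenvalue of $A$ is the mean of two others. Then every cycle with $m=1$ is nondegenerate, so $m\ne1$ in Theorem \ref{thm PK} for almost every $\cY_0$. For $k=1$ this recovers the theorem of Batterson and Smillie \cite{BS} for such matrices. For larger $k$, we do not know whether the initial subspaces that lead to degenerate cycles form a null set, or whether $\cY_{2n}$ must converge in that case. Theorem \ref{thm global} and Corollary \ref{cor RR} apply to these sequences as well.
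\end{remark}

\section{Appendix}\label{sec app}

The following inequalities can be found in Chapters II, III and VII of \cite{Bha}.

\begin{theorem}\label{classical}
\leavevmode
\begin{enumerate}
\item For square matrices, $s(C_1C_2C_3)\le\|C_1\|_{sp}\|C_3\|_{sp}\,s(C_2)$ and $s(C_1C_2C_3)\prec_w s(C_1)s(C_2)s(C_3)$.
\item (Ky Fan) If all eigenvalues of $C$ are real, their list is majorized by $\la(\re(C))$.
\item If $C,D\in\cH(d)$, then $\la(C+D)\prec\la(C)+\la(D)$ and $|\la(C)-\la(D)|\prec_w s(C-D)$.
\item If $D\in\cH(d)$ and $\cP$ is a system of projections, then $\la(C_\cP(D))\prec\la(D)$.
\item If $x,y,z$ are non-negative, non-increasing vectors and $x\prec_w y$, then $zx^2\prec_w zy^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[see also \cite{BDM}]\label{sylvester}
Let $C$ and $D$ be self-adjoint matrices whose spectra are at distance at least $\delta>0$. Then, for every $K$ of compatible size,
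\[
\delta\,\|K\|_2\le\|KC-DK\|_2\qquad\text{and}\qquad\delta\,s(K)\prec_w\tfrac{\pi}{2}\,s(KC-DK)\,.
\]
\end{theorem}

We now prove the two propositions of Section \ref{sec except}.

\begin{proof}[Proof of Proposition \ref{prop local}]
Write $\cY_*=\cX\oplus\cU$, $\cZ=\cU\oplus\cV$ and $\cX'=(\cX\oplus\cZ)^\perp$. Let $\left(\begin{smallmatrix}M_0&B_0^*\\B_0&N_0\end{smallmatrix}\right)$ be the block matrix of $A$ on $\cU\oplus\cV$. The complements $(\cX'\oplus\cV,\cX'\oplus\cU)$ form a nondegenerate cycle in dimension $d-k$. By Remark \ref{rem def}, each computation below also applies to them.

\emph{Step 1: smoothness.} The Ritz values on $\cY_*$ are simple, and so are those on $\cY_*^\perp$. Each eigenvalue of $A$ on $\cX$ is a simple eigenvalue of $L_{\cY_*}$. An eigenvector of $L_{\cY_*}$ for $\mu_i$ has the form $cu_i+z$, with $z\in\cV$ and $(\mu_i-N_0)z=cB_0u_i$. Multiplying by $v_i^*$ gives $c=0$, so this eigenspace is $\C v_i$.

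By semicontinuity of the rank, $\ker(L_\cY-\theta)$ is one-dimensional for every $\cY$ near $\cY_*$ and every Ritz value $\theta$ on $\cY$. These kernels depend smoothly on $\cY$, and their span is the only successor of $\cY$. The same holds near $\cX\oplus\cV=\cN(\cY_*)$. So $F$ is smooth near $\cY_*$ and fixes it.

\emph{Step 2: the gaps are tripled.} For $\cY$ near either member of the cycle, let $\mu_i(\cY)$ and $\nu_i(\cY)$ be the Ritz values near $\mu_i$ on $\cY$ and on $\cY^\perp$. Put $\delta_i(\cY)=\mu_i(\cY)-\nu_i(\cY)$.

Let $\cY$ be at distance $\varepsilon$ from $\cY_*$. Choose corresponding unit Ritz vectors $u=u_i+O(\varepsilon)$ in $\cY$ and $v=v_i+O(\varepsilon)$ in $\cY^\perp$. Let $q=v_i+O(\varepsilon)$ be a unit vector with $L_\cY q=\mu_i(\cY)q$. Applying $P_\cY$ to this equation gives $P_\cY q=cu$, with $c=O(\varepsilon)$. Applying $v^*$ gives
\[
c\,v^*Au=\delta_i(\cY)\,v^*q=\delta_i(\cY)+O(\varepsilon^2)\,.
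\]
Hence $q^*E_\cY q=c\,(v^*Au+O(\varepsilon))=\delta_i(\cY)+O(\varepsilon^2)$. The vector $q$ lies in $\cN(\cY)$, within $O(\varepsilon)$ of a unit Ritz vector for $\mu_i(\cN(\cY))$. Since $A=L_\cY+E_\cY^*$, we obtain
\begin{equation}\label{mu step}
\mu_i(\cN(\cY))=q^*Aq+O(\varepsilon^2)=\mu_i(\cY)+\delta_i(\cY)+O(\varepsilon^2)\,.
\end{equation}
For the complements this reads $\nu_i(\cN(\cY))=\nu_i(\cY)-\delta_i(\cY)+O(\varepsilon^2)$. Thus $d\delta_i\circ d\cN=3\,d\delta_i$ at both members of the cycle, and $d\delta_i\circ dF=9\,d\delta_i$ at $\cY_*$.

Represent the subspaces near $\cY_*$ as graphs of operators $K:\cX\oplus\cU\to\cV\oplus\cX'$. In the direction $K=\zeta v_iu_i^*$, first order perturbation theory gives $d\delta_i=4\operatorname{Re}(\bar\zeta\,v_i^*Au_i)$ and $d\delta_j=0$ for $j\ne i$. So the forms $d\delta_i$ are linearly independent on the block $\cU\to\cV$ of $K$. This proves item 1.

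\emph{Step 3: the other three blocks.} Let $P=P_{\cY_*}$ and $Q=P_{\cX\oplus\cV}$. Let $\dot P$ be a tangent vector at $P$, and let $\dot Q$ be its image under $d\cN$. Take an eigenvector $x\in\cX'$ of $A$, with eigenvalue $\la$. Then $x^*\dot P=x^*\dot PP$ and $x^*\dot Q=x^*\dot QQ$.

Differentiate the identity $Q^\perp AQ=Q^\perp PAP^\perp Q$ of Theorem \ref{thm step} and multiply by $x^*$. Since $x^*Q^\perp P=0$, $QP=P_\cX$ and $P_\cX AP^\perp=0$, we get
\[
x^*\dot Q\,(\la-A)\,Q=x^*\dot P\,E_{\cY_*}^*\,.
\]
That is,
\begin{equation}\label{rows}
x^*\dot Q|_\cX=0,\qquad x^*\dot Q|_\cV=(x^*\dot P|_\cU)\,B_0^*(\la-N_0)^{-1}.
\end{equation}
So $dF$ replaces the row $x^*\dot P|_\cX$ by zero, and it multiplies the row $x^*\dot P|_\cU$ on the right by
\[
T_\la=B_0^*(\la-N_0)^{-1}B_0(\la-M_0)^{-1}.
\]
The matrix $(I-T_\la)(\la-M_0)$ is a Schur complement of the invertible operator $\la-A|_\cZ$. Hence $1$ is not an eigenvalue of $T_\la$. Passing to complements gives the same conclusion for the block $\cX\to\cV$.

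Let $w(\cY)$ consist of $\delta_1(\cY),\dots,\delta_m(\cY)$ and the three blocks of $K$ other than $\cU\to\cV$. By Step 2, $w$ is a submersion at $\cY_*$. Its zeros near $\cY_*$ are members of cycles, so they are fixed by $F$. We have shown that $dw\circ dF=T\,dw$ at $\cY_*$, for a linear map $T$ with $I-T$ invertible.

\emph{Step 4: the decrease of the residual controls $w$.} Put $f(\cY)=\|R_Y\|_2^2$ and
\[
\Psi(\cY)=\Big(\big(\mu_i(\cN(\cY))-\mu_i(\cY)\big)_{i\le m}\,,\ [A,P_\cY+P_{\cN(\cY)}]\Big).
\]
By Proposition \ref{prop drop} and the monotonicity of $f$, we have $\|\Psi\|_2^2\le6(f-f\circ F)$ near $\cY_*$. In particular, $\Psi$ vanishes where $w$ does.

Suppose that $d\Psi(\dot P)=0$ at $\cY_*$. By \eqref{mu step}, $d\delta_i(\dot P)=0$ for all $i$. Also $\dot P+\dot Q$ commutes with $A$, so it is diagonal in the eigenbasis of $A$. Thus $x^*(\dot P+\dot Q)$ vanishes on $\cX\oplus\cU$ for each eigenvector $x\in\cX'$. The row $x^*\dot Q$ vanishes on $\cX$ by \eqref{rows}, and on $\cU$ because $Q\,\cU=\{0\}$. Hence $x^*\dot P=0$. The same holds for $x\in\cX$, by passing to complements. Therefore $dw(\dot P)=0$.

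So $d\Psi$ is injective in the directions transverse to the manifold $w=0$. It follows that, for some constant $C$,
\begin{equation}\label{w bound}
|w|^2\le C\,(f-f\circ F)\qquad\text{near }\cY_*\,.
\end{equation}

\emph{Step 5: trapping.} Complete $w$ to coordinates $(\xi,w)$ centered at $\cY_*$. Since $F$ fixes the points with $w=0$,
\[
F(\xi,w)=\big(\xi+H(\xi)w,\ T(\xi)w\big)+O(|w|^2),
\]
with $H(\xi)$ and $T(\xi)$ smooth and $T(0)=T$. Put $h=\xi+H(\xi)(I-T(\xi))^{-1}w$. Then $(h,w)$ are coordinates, and $h\circ F-h=O(|w|^2)$. After enlarging $C$, there is a ball in these coordinates on which \eqref{w bound} holds and
\[
|h\circ F-h|\le C\,(f-f\circ F),\qquad|w\circ F|\le C\,|w|\,.
\]

Let $\cY_*$ be a limit point of a Newton sequence and let $\varepsilon>0$. Choose $n$ such that $|h(\cY_n)|$ and $|w(\cY_n)|$ are less than $\varepsilon$ and $f(\cY_n)-\lim_jf(\cY_j)<\varepsilon^2$. If $\cY_n,\cY_{n+2},\dots,\cY_{n+2j}$ lie in the ball, then
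\[
|h(\cY_{n+2j+2})|\le\varepsilon+C\varepsilon^2,\qquad|w(\cY_{n+2j+2})|\le C^{3/2}\varepsilon\,.
\]
For small $\varepsilon$, induction shows that all $\cY_{n+2j}$ lie in the ball and in $\cO$. This proves item 2.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop null}]
Write $A=\Lambda_1\oplus\Lambda_2$ in an eigenbasis, with $\Lambda_1$ of size $k$. Represent subspaces as graphs of $(d-k)\times k$ matrices $K$ over the first summand. This chart omits only a null set.

The resultant of the characteristic polynomials of $\rho(Y)$ and $\rho(Y_\perp)$ is a rational function of the real and imaginary parts of $K$. It is nonzero at $K=0$, so almost every step is nonsingular. The coordinate $K_+$ of $\cN(\cY)$ is obtained by solving linear systems with rational coefficients. So $K\mapsto K_+$ is a rational map, smooth at $0$ and vanishing there. It suffices to show that its Jacobian is not identically zero, because it is then a local diffeomorphism outside a null set.

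Put $\ell(K)=K\Lambda_1-\Lambda_2K$. Then $\ell(K)_{ij}=\ell_{ij}K_{ij}$ with real numbers $\ell_{ij}\ne0$. Multiply the identity $Q^\perp AQ=Q^\perp PAP^\perp Q$ by $(-K_+\ \ I)$ on the left and by $\binom{I}{K_+}$ on the right. This gives
\[
-\ell(K_+)=(K-K_+)(I+K^*K)^{-1}\ell(K)^*(I+KK^*)^{-1}(K-K_+)\,.
\]
Hence $K_+=O(\|K\|^3)$, and the leading Taylor term of $-\ell(K_+)$ is the cubic map $\Phi(K)=K\ell(K)^*K$. So it is enough to find one point at which $d\Phi$ is invertible.

Let $p=\min\{k,d-k\}$, and let $K$ be diagonal with positive entries $\kappa_1,\dots,\kappa_p$. Put $a_i=\ell_{ii}\kappa_i^2$ for $i\le p$ and $a_i=0$ for $i>p$. Then
\[
d\Phi(Z)_{ij}=(a_i+a_j)Z_{ij}+\kappa_i\kappa_j\ell_{ji}\overline{Z_{ji}}\,,
\]
where the last term is present only for $i,j\le p$. If one index exceeds $p$, the other does not, so $a_i+a_j\ne0$. For $i=j$ the map $z\mapsto a_i(2z+\bar z)$ is invertible. For distinct $i,j\le p$, the pair $(Z_{ij},\overline{Z_{ji}})$ is transformed by a matrix with determinant
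\[
(\ell_{ii}\kappa_i^2+\ell_{jj}\kappa_j^2)^2-\kappa_i^2\kappa_j^2\,\ell_{ij}\ell_{ji}\,.
\]
This is a nonzero polynomial in $\kappa_i,\kappa_j$. So $d\Phi$ is invertible for generic $\kappa_1,\dots,\kappa_p$.
\end{proof}

\end{document}
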